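\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Opt}{{\sf Opt}}
\newcommand{\brig}{\underline{\mathcal{R}}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\RPCA}{\textsc{Robust PCA}}
\newcommand{\PCAOut}{\textsc{PCA with Outliers}}

\begin{document}
\title{Approximating Robust PCA in Polynomial Time\\ Without Increasing the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust PCA asks for the matrix of rank $r$ that is closest to a data matrix after $k$ entries of our choice are discarded. The usual efficient methods need incoherence assumptions, and worst-case algorithms for related objectives either increase the rank or take time exponential in it. We give a randomized algorithm that works for every rational matrix and whose running time is polynomial even when $r$ is part of the input. It returns a matrix of rank at most $r$, discards $\Oh(r^2\log 2r)\,k$ entries, and has squared error at most $\Oh(r^2\log 2r)$ times the optimum. Neither factor depends on the dimensions or on the conditioning of the data. If $(r/\varepsilon)^{\Oh(1)}k$ entries may be discarded, the error factor drops to $(1+\varepsilon)(r+1)$ at rank $r$, and to $1+\varepsilon$ at rank $\Oh(r/\varepsilon)$. These error bounds carry an exponentially small additive term. At rank $r$ such a term is unavoidable, and the number of discarded entries cannot be reduced to $\Oh(k)$ unless ${\sf NP}\subseteq{\sf BPP}$.

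The method also gives a local-to-global theorem. If $k$ entries meet every nonsingular $(r+1)\times(r+1)$ submatrix of a real matrix, then outside at most $32rk$ entries the matrix is a limit of matrices of rank at most $r$. The factor $32r$ is optimal up to a constant.
\end{abstract}

\section{Introduction}

\noindent\textbf{Problem statement and motivation.}
Principal component analysis (PCA) finds the best rank-$r$ approximation of a matrix in the Frobenius norm. It has two properties that one would like to keep in a robust version: it is correct on every input, and it takes polynomial time for every rank. Its weakness is that one grossly wrong entry can determine the answer.

Fomin, Golovach, Panolan and Simonov~\cite{FGPS} studied the worst-case complexity of \PCAOut, where $k$ whole rows of an $n\times d$ matrix may be discarded. In many data sets, however, the faults are in single measurements. If a small constant fraction of the entries is wrong and $d$ is large, then every row may be affected, and discarding rows is of no use. This leads to the following problem, in which $\|S\|_0$ is the number of non-zero entries of $S$.

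\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\RPCA\\[3pt]
\emph{Input:} A matrix $M\in\mathbb{Q}^{n\times d}$ and integers $r\ge1$ and $k\ge0$.\\[3pt]
\emph{Task:} Minimize $\|M-L-S\|_F^2$ over real matrices with $\rank(L)\le r$ and $\|S\|_0\le k$.
\end{minipage}}
\end{center}

We denote the infimum by $\Opt(M,r,k)$. It need not be attained~\cite{TTV}. The problem is hard, so something has to be relaxed. The rank is the least convenient parameter to give up, since it is the dimension of the model that the user asked for. We ask what can be guaranteed in polynomial time if the rank stays $r$ and nothing is assumed about $M$.

\medskip
\noindent\textbf{Related work.}
The low-rank plus sparse model was popularized by~\cite{CLMW,CSPW,WGRPM}, and its noisy form was analyzed in~\cite{ZLWCM}. These works recover $L$ by convex programming, provided that its singular vectors are incoherent and the corruptions are random or well spread.

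For row outliers, Fomin et al.~\cite{FGPS} reduce the problem to $n^{\Oh(d^2)}$ instances of PCA, and exclude constant-factor approximation in time $f(d)n^{o(d)}$ under ETH. Parameterized and approximation algorithms are given in~\cite{DFPS,BK}.

For corrupted entries, most worst-case results concern the noiseless problem of minimizing $\|M-L\|_0$. Its optimum is the rigidity of $M$~\cite{Valiant}. This problem is {\sf NP}-hard for $r=1$~\cite{GV} and fixed-parameter tractable in $r+k$~\cite{FLMSZ}. Bringmann, Kolev and Woodruff~\cite{BKW} approximate it within $\Oh(r^2)$ in time $n^{\Oh(r)}$, and also give a polynomial-time approximation algorithm with output rank $\Oh(r\log n)$. Cohen-Addad et al.~\cite{CFGLMNW} give an approximation scheme for every fixed $r$. Approximation schemes for fixed rank are also known for entrywise $\ell_p$ losses~\cite{BBBKLW,ABH}, but such a loss can be dominated by a single corrupted entry.

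The closest result that allows both noise and unbounded corruptions is due to Song, Woodruff and Zhong~\cite{SWZ}. They ask which entrywise losses admit efficient rank-$r$ approximation. For a wide class, which includes bounded losses such as Tukey's, they obtain a ratio of $r^{\Oh(1)}$ times that of a regression subroutine. Their output has rank $\Oh(r\log n)$. We know of no published algorithm for \RPCA{} that runs in polynomial time for all $r$, keeps the rank at $r$, and has guarantees independent of $n$ and $d$.

\medskip
\noindent\textbf{Our results.}
We give such an algorithm. It is randomized, and its error bound has an additive term $\eta>0$ that enters the running time only through $\log(1/\eta)$. The guarantees are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
 & $\rank(L)$ & $\|S\|_0$ & $\|M-L-S\|_F^2$\\
\hline
Theorem~\ref{thm:main} & $r$ & $\Oh(r^2\log 2r)\,k$ & $\Oh(r^2\log 2r)\,\Opt+\eta$\\
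Theorem~\ref{thm:sharp} & any $\ell\ge r$ & $\Oh(\ell r^5\varepsilon^{-4}\log^3 2r)\,k$ & $(1+\varepsilon)\frac{\ell+1}{\ell+1-r}\,\Opt+\eta$\\
\hline
\end{tabular}
\end{center}

In the second line the running time is also polynomial in $1/\varepsilon$. The error factor there is $(1+\varepsilon)(r+1)$ for $\ell=r$, is less than $2+2\varepsilon$ for $\ell=2r$, and is $1+\Oh(\varepsilon)$ for $\ell=r+\lceil r/\varepsilon\rceil$.

Theorem~\ref{thm:main} can be read as a recovery statement. Let $M=L^*+S^*+E$, where $L^*$ is any matrix of rank $r$ and $S^*$ is supported on an arbitrary $c/(r^2\log 2r)$ fraction of the entries, for a small absolute constant $c$. Then on $99\%$ of the entries the output is within squared distance $\Oh(r^2\log 2r)\|E\|_F^2+2\eta$ of $L^*$. The theorem also answers the question of~\cite{SWZ} for the truncated quadratic and Tukey losses, with ratio $\Oh(r^2\log 2r)$ and no additive term (Corollary~\ref{cor:loss}).

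Our second result explains when $\Opt(M,r,k)$ is zero. A necessary condition is that some $k$ entries meet every nonsingular $(r+1)\times(r+1)$ submatrix of $M$. Theorem~\ref{thm:border} shows that this condition implies $\Opt(M,r,32rk)=0$, and that a factor linear in $r$ is needed.

Finally, we show that at rank $r$ the term $\eta$ cannot be omitted, and that a constant factor in the number of discarded entries is impossible unless ${\sf NP}\subseteq{\sf BPP}$. The latter is a short consequence of~\cite{BGLR}. We do not claim that the powers of $r$ in the table are optimal.

The main idea is that corrupted entries reduce to a \emph{chain} of $\Oh(\log d)$ instances of \PCAOut. We split the columns into layers of geometrically decreasing size, so that each layer is approximately spanned by $\Oh(r)$ sampled columns. Within a layer, the corruptions of these few columns act as row outliers. Solving the layers separately would give rank $\Oh(r\log d)$, and merging the solutions one at a time would accumulate error. Instead we pass through the layers with a single sketch of rank $r$. Before each compression of the sketch we discard a few rows, chosen so that the clean discarded rows outweigh all the corrupted rows that remain. The losses of all compressions can then be charged to the optimum by one telescoping sum. The discarded rows form a staircase whose area is bounded by a geometric series.

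Several ingredients are known. The layers are built by the column sampling of Chierichetti et al.~\cite{CGKLPW}, with the charging argument of~\cite{SWZ} and with bounded coefficients as in~\cite{WY}. The compression step is Frequent Directions~\cite{Liberty,GP}. Rows are discarded by peeling~\cite{AHY} applied to volumetric spanners~\cite{HK,BMV}. A monotone pattern of ignored blocks also occurs in the analysis of~\cite{CFGLMNW}. What we add is the chain problem and its solution, the reduction to it with a loss of only $1+\varepsilon$ in the error, and the local-to-global theorem.

\section{Polynomial algorithm for arbitrary rank}

\subsection{Preliminaries}

For a matrix $A$ and a set $I$ of rows, $A[I]$ is the submatrix formed by these rows, and $\ov I$ is the complement of $I$. Column $j$ of $A$ is $A_j$. For a sequence $Q$ of column indices, possibly with repetitions, $A_Q$ is the matrix with these columns. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and
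\[
\tail_r(A)=\sum_{i>r}\sigma_i(A)^2=\min_{\rank(X)\le r}\|A-X\|_F^2 .
\]
By the min-max principle, if $\|Ax\|\le\|A'x\|$ for all $x$, then $\tail_r(A)\le\tail_r(A')$.

The output rank is denoted by $\ell$. We may assume that $r\le\ell\le\min(n,d)$ and $k\le nd$. Put
\[
\rho=\frac{\ell+1}{\ell+1-r}.
\]
Running times count bit operations. We use the standard fact that a singular value decomposition of a rational matrix can be approximated to $b$ bits in time polynomial in $b$ and the size of the matrix. In the lemmata below, existence statements hold for real matrices, and algorithmic statements refer to rational ones.

The first lemma is due to Bhaskara, Mahabadi and Vakilian~\cite{BMV}. We include the short proof.

\begin{lemma}\label{lem:spanner}
Let $Z$ have rank at most $q$. There is a set $N$ of at most $3q$ rows such that every row of $Z$ is a linear combination of the rows of $Z[N]$ with a coefficient vector of norm at most $1$. It can be found in polynomial time.
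\end{lemma}

\begin{proof}
The case $Z=0$ is trivial. Keeping only a basis of the columns does not change the linear relations between the rows. So we may assume that $Z$ has $q$ independent columns and more than $3q$ rows $z_i$.

Start with any set $N$ of $3q$ rows such that $G=Z[N]^\top Z[N]$ is invertible. The least squared norm of a coefficient vector for $z_i$ is $\lambda_i=z_iG^{-1}z_i^\top$. Since $\sum_{i\in N}\lambda_i=q$, some $i\in N$ has $\lambda_i\le1/3$. If some $j\notin N$ has $\lambda_j>1$, exchange $i$ for $j$. This multiplies $\det G$ by
\[
(1-\lambda_i)(1+\lambda_j)+(z_iG^{-1}z_j^\top)^2>4/3 .
\]
Hence the process stops, and then $N$ is as required. For an integer matrix we have $1\le\det G\le\|Z\|_F^{2q}$, so the number of exchanges is polynomial.
\end{proof}

Repeating this construction gives a set of rows that outweighs any small set of other rows.

\begin{lemma}\label{lem:peel}
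Let $Z$ have rank at most $q$, let $m\ge0$, and let $h\ge1$ be an integer. There is a set $N$ of at most $3q(h+1)m$ rows, computable in polynomial time, such that for every set $J$ of at most $m$ rows and every vector $x$,
\begin{equation}\label{eq:peel}
\|Z[J\setminus N]\,x\|^2\le\frac1h\,\|Z[N\setminus J]\,x\|^2 .
\end{equation}
In particular,
\begin{equation}\label{eq:dominate}
\|Z[\ov N]\,x\|\le\|Z[\ov J]\,x\| .
\end{equation}
\end{lemma}

\begin{proof}
Round $m$ down. If $m=0$, take $N=\emptyset$. Otherwise apply Lemma~\ref{lem:spanner} $(h+1)m$ times, each time to the rows not yet chosen. This gives disjoint sets $N_1,N_2,\dots$, which are empty once no non-zero row is left. Let $N$ be their union.

For a row $z_i$ with $i\notin N$, the Cauchy--Schwarz inequality gives $(z_ix)^2\le\|Z[N_s]x\|^2$ for every $s$. At least $hm$ of the sets $N_s$ are disjoint from $J$. Thus $(z_ix)^2\le\|Z[N\setminus J]x\|^2/(hm)$, and summing over $i\in J\setminus N$ gives~\eqref{eq:peel}. To get~\eqref{eq:dominate}, add the contribution of the rows outside $N\cup J$ to both sides.
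\end{proof}

The next lemma is the shrinking step of Frequent Directions~\cite{Liberty,GP}, perturbed so that one block becomes invertible.

\begin{lemma}\label{lem:shrink}
Let $Y$ have $c\ge\ell$ columns and let $0<\xi\le1$. There is a rational $c\times\ell$ matrix $K$ such that $\|K\|\le1$, the top $\ell\times\ell$ block of $K$ is invertible, and $P=Y(I-KK^\top)^{1/2}$ satisfies
\[
\|P\|_F^2\le\rho\,\tail_r(P)+\xi .
\]
It can be found in polynomial time, with dyadic entries of $\Oh(\log(c(2+\|Y\|_F)/\xi))$ bits.
\end{lemma}

\begin{proof}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $Y$, padded with zeros, and let $v_1,\dots,v_c$ be right singular vectors. Put $\delta=\sigma_{\ell+1}^2$. Let column $i\le\ell$ of $K_0$ be $(1-\delta/\sigma_i^2)^{1/2}v_i$, or zero if $\sigma_i=0$. For $K=K_0$, the squared singular values of $P$ are $\delta$, repeated $\ell+1$ times, followed by $\sigma_{\ell+2}^2,\sigma_{\ell+3}^2,\dots$. Therefore $\tail_r(P)\ge(\ell+1-r)\delta$, and
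\[
\|P\|_F^2=r\delta+\tail_r(P)\le\rho\,\tail_r(P).
\]

Let $\zeta=\xi/(8\rho(1+\|Y\|_F^2))$ and choose a dyadic $K$ with $\|K-(1-\zeta)K_0\|\le\zeta$. We can make its top block invertible, since among any $\ell+1$ distinct small shifts of this block by multiples of the identity, one is invertible. Now $\|K\|\le1$ and $\|KK^\top-K_0K_0^\top\|\le4\zeta$. So passing from $K_0$ to $K$ changes $PP^\top$ by at most $4\zeta\|Y\|_F^2$ in the trace norm. Both $\|P\|_F^2$ and $\tail_r(P)$ change by at most this amount, and $(1+\rho)4\zeta\|Y\|_F^2\le\xi$.
\end{proof}

\subsection{A chain of instances with row outliers}

Let $A=(A^{(1)}\mid\dots\mid A^{(T)})$ be a matrix with $n$ rows whose columns are split into blocks, and let $0<\xi\le1$. A \emph{sweep} of $A$ starts with the $n\times\ell$ zero matrix $Z_0$ and the set $R_0$ of all rows. For $t=1,\dots,T$ it does the following.
\begin{enumerate}
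\item Form $Y_t=(Z_{t-1}\mid A^{(t)})$.
\item Choose a set $R_t\subseteq R_{t-1}$ of surviving rows.
\item Obtain $K_t$ from Lemma~\ref{lem:shrink} applied to $Y_t[R_t]$ and $\xi/T$, and put $Z_t=Y_tK_t$.
\end{enumerate}
For the analysis, let $P_t=Y_t(I-K_tK_t^\top)^{1/2}$. The columns of $P_t$ lie in the column space of $(A^{(1)}\mid\dots\mid A^{(t)})$, and
\begin{equation}\label{eq:gram}
Z_{t-1}Z_{t-1}^\top+A^{(t)}(A^{(t)})^\top=Z_tZ_t^\top+P_tP_t^\top .
\end{equation}

\begin{lemma}\label{lem:sweep}
For every choice of the sets $R_t$, a sweep yields a matrix $\hat A$ of rank at most $\ell$ with
\[
\sum_{t=1}^T\big\|(A^{(t)}-\hat A^{(t)})[R_t]\big\|_F^2\le\rho\sum_{t=1}^T\tail_r(P_t[R_t])+\xi .
\]
Apart from the choices in step 2, the computation takes polynomial time.
\end{lemma}

\begin{proof}
Let $W_0$ be the empty $0\times\ell$ matrix, and let
\[
W_t=\begin{pmatrix}W_{t-1}&0\\0&I\end{pmatrix}K_t .
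\]
By induction, $\|W_t\|\le1$ and $Z_t=(A^{(1)}\mid\dots\mid A^{(t)})W_t$. Let $\Gamma_t$ be the top $\ell\times\ell$ block of $K_t$. The rows of $W_T$ that correspond to the first $t$ blocks form the matrix $W_t\Gamma_{t+1}\cdots\Gamma_T$. All the $\Gamma_s$ are invertible. Hence every vector in the row space of $W_t^\top$ extends to a vector in the row space of $W_T^\top$.

Consider a row $i$, and let $t$ be the last index with $i\in R_t$. If $t=0$, let row $i$ of $\hat A$ be zero. Otherwise let $a$ be row $i$ of $(A^{(1)}\mid\dots\mid A^{(t)})$, and let row $i$ of $\hat A$ be an extension of $aW_tW_t^\top$ to the row space of $W_T^\top$. Then $\rank(\hat A)\le\ell$. Since $0\preceq I-W_tW_t^\top\preceq I$, the contribution of row $i$ to the left-hand side is
\[
\|a(I-W_tW_t^\top)\|^2\le\|a\|^2-\|aW_t\|^2=\sum_{s\le t}\|P_s[\{i\}]\|^2 .
\]
The equality is obtained by summing entry $(i,i)$ of~\eqref{eq:gram} over the first $t$ steps. Summing over all rows gives $\sum_s\|P_s[R_s]\|_F^2$, and Lemma~\ref{lem:shrink} gives the stated bound.

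By~\eqref{eq:gram}, $\|Y_t\|_F\le\|A\|_F$. So the entries of all the $K_t$ obey one polynomial bound on their length, and the bit lengths in $Z_t$ and $W_t$ grow only additively with $t$.
\end{proof}

We now choose the sets $R_t$ so that the sweep competes with every solution that may discard $m_t$ rows of block $t$. For $T=1$ these are the solutions of \PCAOut.

\begin{lemma}\label{lem:chain}
Suppose that every block $A^{(t)}$ has rank at most $q$, and let $m_1,\dots,m_T\ge0$. In polynomial time one can compute a matrix $\hat A$ of rank at most $\ell$ and sets $\{1,\dots,n\}=R_0\supseteq R_1\supseteq\dots\supseteq R_T$ with
\[
|R_{t-1}\setminus R_t|\le6(q+\ell)(m_1+\dots+m_t)
\]
such that the following holds. For every real matrix $X=(X^{(1)}\mid\dots\mid X^{(T)})$ of rank at most $r$ and all sets $J_t$ of at most $m_t$ rows,
\[
\sum_{t=1}^T\big\|(A^{(t)}-\hat A^{(t)})[R_t]\big\|_F^2\le\rho\sum_{t=1}^T\big\|(A^{(t)}-X^{(t)})[\ov{J_t}]\big\|_F^2+\xi .
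\]
\end{lemma}

\begin{proof}
In step 2 of the sweep, apply Lemma~\ref{lem:peel} to $Y_t[R_{t-1}]$ with $h=1$ and $m=m_1+\dots+m_t$, and delete the resulting rows from $R_{t-1}$. The size bound holds because $\rank(Y_t)\le q+\ell$.

Fix $X$ and the sets $J_t$. Let $U$ be the column space of $X$, and put $G_t=R_{t-1}\setminus(J_1\cup\dots\cup J_t)$. Note that $G_t$ still contains the clean rows deleted in step $t$. By~\eqref{eq:dominate}, $\|P_t[R_t]x\|\le\|P_t[G_t]x\|$ for every $x$.

Let $F_t$ be the orthogonal projector onto the space of vectors that are supported on $G_t$ and orthogonal to $U$. For $v\in\mathbb{R}^n$, the number $\|F_tv\|$ is the distance from $v[G_t]$ to the space $\{u[G_t]:u\in U\}$, whose dimension is at most $r$. Consequently
\begin{equation}\label{eq:two}
\tail_r(P_t[R_t])\le\tail_r(P_t[G_t])\le\|F_tP_t\|_F^2,
\qquad
\|F_tA^{(t)}\|_F^2\le\big\|(A^{(t)}-X^{(t)})[\ov{J_t}]\big\|_F^2 .
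\end{equation}
The sets $G_t$ decrease with $t$, and so do the ranges of the projectors $F_t$. Set $F_0=I$. Multiplying~\eqref{eq:gram} by $F_t$ and taking traces, we get
\begin{align*}
\|F_tP_t\|_F^2+\|F_tZ_t\|_F^2&=\|F_tZ_{t-1}\|_F^2+\|F_tA^{(t)}\|_F^2\\
&\le\|F_{t-1}Z_{t-1}\|_F^2+\|F_tA^{(t)}\|_F^2 .
\end{align*}
As $Z_0=0$, these inequalities add up to $\sum_t\|F_tP_t\|_F^2\le\sum_t\|F_tA^{(t)}\|_F^2$. The lemma follows from~\eqref{eq:two} and Lemma~\ref{lem:sweep}.
\end{proof}

\subsection{From corrupted entries to row outliers}

Call an instance $(M,r,k)$ \emph{normalized} if $k\ge1$ and
\[
M=L^*+S^*+E,\qquad\rank(L^*)\le r,\qquad\|S^*\|_0\le k,\qquad\|E\|_F^2\le k .
\]
We fix such a decomposition, which the algorithm does not know. The \emph{cost} of column $j$ is $c_j=\|S^*_j\|_0+\|E_j\|^2$. The costs sum to at most $2k$. Put
\[
p=36r,\qquad\kappa=\lceil2+96p\log_2(24p)\rceil,\qquad T=\lfloor\log_2d\rfloor+1,\qquad d_t=\lfloor d/2^{t-1}\rfloor .
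\]
Then $\kappa=\Oh(r\log2r)$, $d_{T+1}=0$, and $\sum_{t\ge s}d_t\le2d_s$ for every $s$.

A \emph{layering} is a partition of the columns into layers $C_1,\dots,C_T$ with $|C_t|=d_t-d_{t+1}$, together with the following data. Each layer has a budget $b_t>0$ and a sequence $Q_t$ of $p-1$ column indices, called its \emph{anchors}. Each column $j$ has a vector $x_j\in\mathbb{Q}^{p-1}$ and a set $\Omega_j$ of rows. We require that
\begin{itemize}
\item[(i)] $\sum_td_tb_t\le\kappa k$;
\item[(ii)] $\|S^*_{Q_t}\|_0+\|E_{Q_t}\|_F^2\le b_t$ for every $t$;
\item[(iii)] for every $j\in C_t$,
\[
|\Omega_j|\le6pb_t,\qquad\|x_j\|^2\le3,\qquad\big\|(M_j-M_{Q_t}x_j)[\ov{\Omega_j}]\big\|^2\le3b_t .
\]
\end{itemize}

\begin{lemma}\label{lem:layers}
There is a randomized polynomial-time procedure that, on a normalized instance, outputs a layering with probability $\Omega(1/(rd^3))$.
\end{lemma}

\begin{proof}
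Let $c_{(1)}\ge\dots\ge c_{(d)}$ be the sorted costs. Define
\[
h_t=\Big\lfloor\frac{d_t}{12p}\Big\rfloor,\qquad\beta_t=\frac{12p}{d_t}\sum_{h_t<i\le d_t}c_{(i)} .
\]
An index $i$ occurs in this sum only if $i\le d_t<12pi$, which holds for at most $\log_2(24p)$ values of $t$. Hence $\sum_td_t\beta_t\le24pk\log_2(24p)$.

Let $b_t$ be the least number of the form $2^ek/d$, with an integer $e\ge0$, that is at least $\max_{s\le t}\beta_s$. Then $b_t\le k/d+2\sum_{s\le t}\beta_s$. So $\sum_td_tb_t\le2k+4\sum_sd_s\beta_s$, which gives (i). Since $\beta_t\le24pk$, the exponents $e$ form a non-decreasing sequence of length $T$ with values between $0$ and $\log_2(48pd)$. There are at most $2^{T}\cdot96pd=\Oh(rd^2)$ such sequences. The procedure picks one uniformly at random. From now on assume that it has picked the right one.

The layers are built in order. Let $D$ be the set of the $d_t$ columns that remain before step $t$. Draw the entries of $Q_t$ independently and uniformly from $D$. For each $j\in D$, apply Lemma~\ref{lem:peel} to $(M_{Q_t}\mid M_j)$ with $h=1$ and $m=b_t$, and call the resulting set $\Omega_j$. Then compute the minimizer $x_j$ of
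\begin{equation}\label{eq:ridge}
\big\|(M_j-M_{Q_t}x)[\ov{\Omega_j}]\big\|^2+b_t\|x\|^2
\end{equation}
by solving a linear system. Accept $j$ if the minimum is at most $3b_t$. Accepted columns satisfy (iii). Let $C_t$ consist of any $d_t-d_{t+1}=\lceil d_t/2\rceil$ accepted columns, and stop with failure if there are too few.

Call $j\in D$ \emph{good for $Q_t$} if the $p$ columns of the sequence $(Q_t,j)$ have total cost at most $b_t$, and $L^*_j=L^*_{Q_t}x$ for some $x$ with $\|x\|\le1$. A good column is accepted. Indeed, let $J$ be the set of at most $b_t$ rows in which $S^*$ is non-zero on one of these $p$ columns. Outside $J$ the vector $M_j-M_{Q_t}x$ equals $E_j-E_{Q_t}x$, whose squared norm is at most $(1+\|x\|^2)b_t\le2b_t$. By~\eqref{eq:dominate}, the value of~\eqref{eq:ridge} at $x$ is at most $3b_t$.

Now let $j$ be one more independent uniform draw from $D$. If $j$ is not good, then one of the following three events occurs.
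\begin{itemize}
\item One of the $p$ draws is among the $h_t$ most expensive columns of $D$. This has probability at most $ph_t/d_t\le1/12$.
\item The draws outside these $h_t$ columns have total cost more than $b_t$. The $i$-th largest cost in $D$ is at most $c_{(i)}$, so the expected total is at most $\beta_t/12$. The probability is at most $1/12$ by Markov's inequality.
\item There is no suitable $x$. By Lemma~\ref{lem:spanner}, in any sequence of $p$ columns of $L^*$, all but at most $3r$ terms are combinations of the other terms with coefficient norm at most $1$. By symmetry, the probability is at most $3r/p=1/12$.
\end{itemize}
So the expected fraction of columns of $D$ that are not good is at most $1/4$. With probability at least $1/2$ over $Q_t$, at least half of $D$ is good. In that case step $t$ succeeds and (ii) holds for $t$. This estimate is valid whatever happened in the earlier steps, so all steps succeed with probability at least $2^{-T}\ge1/(2d)$.
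\end{proof}

Given a layering, we order the columns by layers and write $A^{(t)}$ for the block of an $n\times d$ matrix $A$ on $C_t$. Let $B$ be the matrix with columns
\[
B_j=M_{Q_t}x_j\qquad(j\in C_t).
\]
Every block of $B$ has rank less than $p$.

Suppose that Lemma~\ref{lem:chain} is applied to a matrix with this block structure, with rank bound $q$ and with $m_t=\mu b_t$ for some $\mu$. Its \emph{staircase} is the set of positions $(i,j)$ with $j\in C_t$ and $i\notin R_t$ for some $t$. A row deleted in step $t$ contributes $d_t$ positions. By (i), the size of the staircase is
\begin{equation}\label{eq:area}
\sum_td_t\,|R_{t-1}\setminus R_t|\le6(q+\ell)\mu\sum_sb_s\sum_{t\ge s}d_t\le12(q+\ell)\mu\kappa k .
\end{equation}

\subsection{Algorithm}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given an instance $(M,r,k)$ of \RPCA{} and $\eta\in(0,1)$, runs in time polynomial in the bit size of $M$ and in $\log(1/\eta)$, and outputs rational matrices $L$ and $S$ with
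\[
\rank(L)\le r\qquad\text{and}\qquad\|S\|_0\le\Oh(r^2\log2r)\,k .
\]
With probability at least $2/3$,
\[
\|M-L-S\|_F^2\le\Oh(r^2\log2r)\,\Opt(M,r,k)+\eta .
\]
The degree of the polynomial and the hidden constants are absolute.
\end{theorem}

\begin{proof}
Suppose first that the instance is normalized and that we have a layering. The algorithm does the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:chain} to $B$ with $\ell=r$, $q=p$, $m_t=b_t$ and $\xi=1$. Let $L$ be the resulting matrix.
\item Discard the staircase and all positions $(i,j)$ with $i\in\Omega_j$. That is, let $S$ equal $M-L$ on these positions and zero elsewhere.
\end{enumerate}
By (i), (iii) and~\eqref{eq:area},
\[
\|S\|_0\le6p\kappa k+12(p+r)\kappa k=\Oh(r^2\log2r)\,k .
\]

To bound the error, put $X_j=L^*_{Q_t}x_j$ for $j\in C_t$. All these vectors lie in the column space of $L^*$, so $\rank(X)\le r$. Let $J_t$ be the set of non-zero rows of $S^*_{Q_t}$. By (ii), $|J_t|\le b_t$. For $j\in C_t$, the vector $B_j-X_j$ equals $E_{Q_t}x_j$ outside $J_t$, and $\|E_{Q_t}x_j\|^2\le3b_t$. Since $\rho=r+1$, Lemma~\ref{lem:chain} shows that $B-L$ has squared norm at most $3(r+1)\kappa k+1$ outside the staircase. By (iii), $M-B$ has squared norm at most $3\kappa k$ on the positions that we keep. Therefore
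\[
\|M-L-S\|_F^2\le6\kappa k+6(r+1)\kappa k+2\le Ck,\qquad C=\Oh(r^2\log2r).
\]

It remains to remove the two assumptions. For $k=0$ the problem is ordinary PCA, so let $k\ge1$. Fix $\varepsilon\in(0,1]$; for this theorem $\varepsilon=1$ suffices. Let $\alpha$ run through a rational geometric progression with ratio $1+\varepsilon/3$, starting at a value with $k\alpha^2\le\eta/C$ and ending as soon as $k\alpha^2>\|M\|_F^2$. The first value for which $k\alpha^2>\Opt(M,r,k)$ satisfies
\[
k\alpha^2\le(1+\varepsilon)\Opt(M,r,k)+\eta/C,
\]
and the instance $(M/\alpha,r,k)$ is normalized.

For every $\alpha$, run Lemma~\ref{lem:layers} on $M/\alpha$ independently $\Theta(rd^3)$ times. Process every output as above and scale the result back by $\alpha$. Among all pairs obtained in this way that meet the sparsity bound, together with the pair $(0,0)$, return one with the least error. With probability at least $2/3$, some run for the right $\alpha$ produces a layering. The error is then at most $Ck\alpha^2\le(1+\varepsilon)C\,\Opt(M,r,k)+\eta$.
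\end{proof}

\begin{corollary}\label{cor:loss}
Given a rational matrix $M$, an integer $r\ge1$ and a rational $\lambda>0$, one can find in randomized polynomial time a matrix $L$ of rank at most $r$ for which
\[
\sum_{i,j}\min\{\lambda,(M_{ij}-L_{ij})^2\}
\]
is at most $\Oh(r^2\log2r)$ times its infimum over all matrices of rank at most $r$.
\end{corollary}

\begin{proof}
If $\rank(M)\le r$, return $M$. Otherwise the infimum equals $\min_k(\Opt(M,r,k)+\lambda k)$, which is at least $\min\{\lambda,\tail_r(M)\}$. A non-zero singular value of $M$ is at least $2^{-b}$ for some $b$ polynomial in the bit size of $M$. So we can choose $\eta$ of polynomial length below the infimum. Run Theorem~\ref{thm:main} for all $k\le nd$ and keep the best $L$. The loss of $L$ is at most $\|M-L-S\|_F^2+\lambda\|S\|_0$ for every $S$, which gives the bound.
\end{proof}

The Tukey and Geman--McClure losses are within constant factors of a truncated quadratic, so the corollary applies to them as well.

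\subsection{Reducing the error}

Replacing $M$ by $B$ lost a factor $\Oh(\kappa)$ in the error. We avoid this loss by using $B$ only to fill in the suspicious entries.

\begin{theorem}\label{thm:sharp}
There is a randomized algorithm that, given an instance $(M,r,k)$ of \RPCA, an integer $\ell\ge r$ and $\varepsilon,\eta\in(0,1)$, runs in time polynomial in the bit size of $M$, in $1/\varepsilon$ and in $\log(1/\eta)$, and outputs rational matrices $L$ and $S$ with
\[
\rank(L)\le\ell\qquad\text{and}\qquad\|S\|_0\le\Oh(\ell r^5\varepsilon^{-4}\log^32r)\,k .
\]
With probability at least $2/3$,
\[
\|M-L-S\|_F^2\le(1+\varepsilon)\,\frac{\ell+1}{\ell+1-r}\,\Opt(M,r,k)+\eta .
\]
\end{theorem}

\begin{proof}
We show how to obtain error $(1+45\varepsilon)\rho k$ from a layering of a normalized instance. The theorem then follows by the scaling and repetition used for Theorem~\ref{thm:main}, with $\varepsilon/100$ in place of $\varepsilon$.

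For $j\in C_t$, let $\Omega'_j$ consist of $\Omega_j$ and all rows $i$ with $(M_{ij}-B_{ij})^2>\varepsilon$. Let $\Delta_j$ equal $M_j-B_j$ outside $\Omega'_j$ and zero on $\Omega'_j$. By (iii),
\[
|\Omega'_j|\le(6p+3/\varepsilon)b_t,\qquad\|\Delta_j\|^2\le3b_t,\qquad\Delta_{ij}^2\le\varepsilon\ \text{ for all }i .
\]
Put $\tilde M=B+\Delta$. Column $j$ of $\tilde M$ agrees with $M_j$ outside $\Omega'_j$. Let
\[
a=6p+4/\varepsilon,\qquad h=\lceil\kappa/\varepsilon^2\rceil,\qquad\mu=1+3(p+r)(h+1)a .
\]

\begin{claim}\label{cl:lossless}
There are a matrix $X$ of rank at most $r$ and sets $J_t$ of at most $\mu b_t$ rows such that the matrices $V_t=(\tilde M^{(t)}-X^{(t)})[\ov{J_t}]$ satisfy $\sum_t\|V_t\|_F^2\le(1+40\varepsilon)k$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:lossless}]
The matrix $(M_{Q_t}\mid L^*)$ has rank at most $p+r$. Apply Lemma~\ref{lem:peel} to it with $m=ab_t$ and the above $h$. Let $J_t$ consist of the resulting rows and the non-zero rows of $S^*_{Q_t}$. Then $|J_t|\le\mu b_t$. We choose every column of $X$ in the column space of $L^*$. Let $j\in C_t$.

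Suppose that $c_j>b_t/\varepsilon$, and put $X_j=L^*_{Q_t}x_j$. Outside $J_t$ we have $\tilde M_j-X_j=E_{Q_t}x_j+\Delta_j$. So this column contributes at most $12b_t\le12\varepsilon c_j$.

Suppose that $c_j\le b_t/\varepsilon$, and put $X_j=L^*_j$. Let $O$ be the union of $\Omega'_j$ and the support of $S^*_j$, so that $|O|\le ab_t$. Outside $O$ we have $\tilde M_j-X_j=E_j$. To handle the rows in $O$, consider $w=B_j-L^*_j$. It lies in the column space of $(M_{Q_t}\mid L^*)$. Outside $O$ it equals $E_j-\Delta_j$, so $\|w[\ov O]\|^2\le2c_j+6b_t\le8b_t/\varepsilon$. Inequality~\eqref{eq:peel}, with $O$ in the role of $J$, gives
\[
\|w[O\setminus J_t]\|^2\le\frac{8b_t}{\varepsilon h}\le\frac{8\varepsilon b_t}{\kappa}.
\]
Also $\|\Delta_j[O]\|^2\le\varepsilon\|S^*_j\|_0\le\varepsilon c_j$, because $\Delta_j$ vanishes on $\Omega'_j$. Since $\tilde M_j-X_j=w+\Delta_j$, this column contributes at most $\|E_j\|^2+16\varepsilon b_t/\kappa+2\varepsilon c_j$.

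By (i), the sum over all columns is at most $\|E\|_F^2+16\varepsilon k+12\varepsilon\sum_jc_j\le(1+40\varepsilon)k$.
\end{proof}

The blocks of $\tilde M$ may have large rank, so we project them before using Lemma~\ref{lem:chain}. Let $u=\lceil r\kappa/\varepsilon\rceil$. We have $\sigma_{u+1}(\Delta^{(t)})^2\le\|\Delta^{(t)}\|_F^2/u\le3d_tb_t/u$. Take the span of the rows of $B^{(t)}$ and of close rational approximations to the top $u$ right singular vectors of $\Delta^{(t)}$, or to all of them if there are fewer. The orthogonal projector $\Pi_t$ onto this span is rational and has rank at most $p+u$. For sufficiently close approximations, the remainder
\[
\Theta_t=\tilde M^{(t)}(I-\Pi_t)=\Delta^{(t)}(I-\Pi_t)
\]
satisfies $\|\Theta_t\|^2\le4d_tb_t/u$. The algorithm continues as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:chain} to the blocks $A^{(t)}=\tilde M^{(t)}\Pi_t$ with $q=p+u$, $m_t=\mu b_t$ and $\xi=\varepsilon$. Put $L^{(t)}=\hat A^{(t)}\Pi_t$.
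\item Let $I_t$ be the set of the $\min(n,\lfloor m_t\rfloor)$ longest rows of $\Theta_t$.
\item Discard the staircase and all positions $(i,j)$ with $j\in C_t$ and $i\in\Omega'_j\cup I_t$.
\end{enumerate}
The columns of $L$ lie in the column space of $\hat A$, so $\rank(L)\le\ell$. By (i) and~\eqref{eq:area}, we discard at most $(a+\mu+12(p+u+\ell)\mu)\kappa k$ positions. Here $\mu=\Oh(r^2\kappa/\varepsilon^3)$ and $p+u+\ell=\Oh(\ell\kappa/\varepsilon)$. The total is $\Oh(\ell r^2\kappa^3/\varepsilon^4)k$, as claimed.

On the positions that we keep, $M=\tilde M$. Moreover,
\[
\tilde M^{(t)}-L^{(t)}=(A^{(t)}-\hat A^{(t)})\Pi_t+\Theta_t,
\]
and in every row the two summands are orthogonal. Hence
\[
\|M-L-S\|_F^2\le\sum_t\big\|(A^{(t)}-\hat A^{(t)})[R_t]\big\|_F^2+\sum_t\big\|\Theta_t[\ov{I_t}]\big\|_F^2 .
\]
The matrix with blocks $X^{(t)}\Pi_t$ has rank at most $r$. So by Lemma~\ref{lem:chain}, the first sum is at most $\rho\sum_t\|V_t\Pi_t\|_F^2+\varepsilon$. For the second sum, the choice of $I_t$ gives
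\begin{align*}
\big\|\Theta_t[\ov{I_t}]\big\|_F^2\le\big\|\Theta_t[\ov{J_t}]\big\|_F^2&\le\tail_r(\Theta_t[\ov{J_t}])+r\|\Theta_t\|^2\\
&\le\|V_t(I-\Pi_t)\|_F^2+4\varepsilon d_tb_t/\kappa .
\end{align*}
The last step uses $\rank(X^{(t)}(I-\Pi_t))\le r$. Since $\rho\ge1$ and $k\ge1$, property (i) and Claim~\ref{cl:lossless} yield
\[
\|M-L-S\|_F^2\le\rho\sum_t\|V_t\|_F^2+5\varepsilon k\le(1+45\varepsilon)\rho k.\qedhere
\]
\end{proof}

\section{Local characterization of border rigidity}

In this section $M$ is any real matrix. Its \emph{rigidity} $\mathcal{R}_r(M)$ is the least number of entries that must be changed to make its rank at most $r$. Rigidity is not lower semicontinuous~\cite{KLPS,TTV}. Its stable counterpart is the \emph{border rigidity}
\[
\brig_r(M)=\min\{k:\Opt(M,r,k)=0\}.
\]
Let $\tau_r(M)$ be the least number of positions that meet every nonsingular $(r+1)\times(r+1)$ submatrix of $M$. The classical untouched minor argument, see for example~\cite{SSS}, bounds rigidity from below by $\tau_r(M)$. For border rigidity, this argument loses only a factor $\Oh(r)$ on any matrix.

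\begin{theorem}\label{thm:border}
For every real matrix $M$ and every $r\ge1$,
\[
\tau_r(M)\le\brig_r(M)\le32r\,\tau_r(M).
\]
For every $r\ge1$ there is a matrix with $\brig_r(M)>\frac r2\,\tau_r(M)$.
\end{theorem}

\begin{proof}
Suppose that $\Opt(M,r,k)=0$. There are finitely many supports, so the infimum is zero for one fixed support of size at most $k$. Every $(r+1)\times(r+1)$ submatrix that avoids this support is a limit of singular matrices, and hence singular. This proves the first inequality.

For the second, let $H$ be a set of $\tau=\tau_r(M)$ positions that meets all nonsingular submatrices of order $r+1$. Every submatrix that avoids $H$ has rank at most $r$. Let the cost of a column be the number of its positions in $H$.

We build layers $C_1,C_2,\dots$ until no column is left. Let $d_t$ now denote the number of columns that remain before step $t$. Let $D$ consist of the $\lceil d_t/2\rceil$ cheapest of them, and let $g_t$ be the largest cost in $D$. Draw $2r$ columns independently and uniformly from $D$, and delete the at most $2rg_t$ rows in which one of them meets $H$. What is left of these columns has rank at most $r$. By symmetry, the last one is spanned by the others on the remaining rows with probability at least $1/2$.

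So there are a sequence $Q_t$ of $2r-1$ columns of $D$ and a set $C_t\subseteq D$ with $|C_t|\ge d_t/4$ such that, for every $j\in C_t$, some vector $B_j=M_{Q_t}x_j$ differs from $M_j$ in at most $2rg_t$ entries. We remove $C_t$, so $d_{t+1}\le3d_t/4$.

For an integer $v\ge1$, let $n_v$ be the number of columns of $M$ of cost at least $v$. More than $d_t/2$ columns have cost at least $g_t$. Thus $g_t\ge v$ implies $d_t<2n_v$, and
\[
\sum_td_tg_t=\sum_{v\ge1}\ \sum_{t:\,g_t\ge v}d_t\le\sum_{v\ge1}8n_v=8\tau .
\]
In particular, $B$ and $M$ differ in at most $16r\tau$ entries.

Let $R_t$ be the set of rows in which no column of $Q_1,\dots,Q_t$ meets $H$. Then $|R_{t-1}\setminus R_t|\le2rg_t$, so the staircase of these sets has at most $\sum_t2rg_td_t\le16r\tau$ positions. The matrix $(M_{Q_1}\mid\dots\mid M_{Q_t})[R_t]$ avoids $H$. Hence it has rank at most $r$, and so does $(B^{(1)}\mid\dots\mid B^{(t)})[R_t]$.

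Sweep $B$ with $\ell=r$ and these sets $R_t$. Then $\tail_r(P_t[R_t])=0$ for every $t$. By Lemma~\ref{lem:sweep}, for every $\xi\in(0,1]$ there is a matrix of rank at most $r$ within squared distance $\xi$ of $B$ outside the staircase. Discarding the staircase and the entries in which $B$ differs from $M$ shows that $\Opt(M,r,32r\tau)=0$.

For the last statement take $n=d=2r+1$. Any two subsets of $\{1,\dots,n\}$ of size $r+1$ intersect. So the diagonal meets every submatrix of order $r+1$, and $\tau_r(M)\le2r+1$ for all $M$. The sums $L+S$ with $\rank(L)\le r$ and $\|S\|_0\le k$ form a semialgebraic set of dimension at most $n^2-(r+1)^2+k$, and its closure has the same dimension. Therefore almost every $M$ has $\brig_r(M)\ge(r+1)^2>\frac r2(2r+1)$.
\end{proof}

The union of a maximal family of disjoint nonsingular submatrices meets all the others. This gives a duality of Erd\H{o}s--P\'osa type.

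\begin{corollary}
For every real matrix $M$ and all integers $r\ge1$ and $\nu\ge0$, either $M$ contains $\nu+1$ nonsingular $(r+1)\times(r+1)$ submatrices no two of which share an entry, or $\brig_r(M)\le32r(r+1)^2\nu$.
\end{corollary}

\section{Lower bounds}

We first show that the additive term in Theorem~\ref{thm:main} cannot be dropped, even if the factors are replaced by arbitrary functions of $r$. The same example shows that Theorem~\ref{thm:border} fails for ordinary rigidity. It is an instance of the non-closedness studied in~\cite{KLPS,TTV}.

\begin{proposition}
For every $n\ge2$ there is an $n\times n$ matrix $M$ with $\Opt(M,1,1)=0$ and $\mathcal{R}_1(M)\ge n-1$.
\end{proposition}

\begin{proof}
Let $M$ have ones in its first row and first column, and zeros elsewhere. As $\delta\to0$, the matrix $(1,\delta,\dots,\delta)^\top(1/\delta,1,\dots,1)$ tends to $M$ in every position except $(1,1)$. So $\Opt(M,1,1)=0$.

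Let $\rank(L)\le1$. Suppose that, apart from position $(1,1)$, the first row of $L$ has $a$ non-zero entries and the first column has $b$. Then $L$ has at least $ab$ non-zero entries outside the first row and column. Thus
\[
\|M-L\|_0\ge(n-1-a)+(n-1-b)+ab\ge n-1.\qedhere
\]
\end{proof}

To show that the number of discarded entries must grow with $r$, we use the following result of Bhattiprolu, Guruswami, Lee and Ren.

\begin{proposition}[\cite{BGLR}, Theorem 1.1]\label{prop:sparse}
Given a rational subspace $V\subseteq\mathbb{R}^n$ and a positive integer $k$, no polynomial-time algorithm distinguishes the case that some non-zero $v\in V$ has $\|v\|_0\le k$ from the case that every non-zero $v\in V$ has $\|v\|_0\ge\gamma k$. This holds for every constant $\gamma>1$, unless ${\sf NP}\subseteq{\sf BPP}$. More precisely, the problem is {\sf NP}-hard under randomized reductions.
\end{proposition}

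\begin{theorem}
Let $\gamma\ge1$ be a constant. Unless ${\sf NP}\subseteq{\sf BPP}$, there is no randomized algorithm with running time polynomial in the bit size of $M$ and in $\log(1/\eta)$ that, whenever $\Opt(M,r,k)=0$, finds with probability at least $2/3$ matrices $L$ and $S$ such that
\[
\rank(L)\le r,\qquad\|S\|_0\le\gamma k,\qquad\|M-L-S\|_F^2\le\eta .
\]
\end{theorem}

\begin{proof}
Take an instance $(V,k)$ of Proposition~\ref{prop:sparse} with gap $2\gamma$. We may assume that $d=\dim V\ge2$. Let the columns of the integer matrix $M$ form a basis of $V$. Put $r=d-1$ and $\eta=\frac12\|M\|_F^{-2(d-1)}$.

Suppose that $\|Mx\|_0\le k$ for some $x\ne0$. Choose $j$ with $x_j\ne0$, and let $S$ have $Mx/x_j$ as its $j$-th column and zeros elsewhere. Then $(M-S)x=0$, so $\Opt(M,r,k)=0$.

Suppose instead that $\|Mx\|_0\ge2\gamma k$ for all $x\ne0$, and let $\|S\|_0\le\gamma k$. Deleting from $M$ the rows in which $S$ is non-zero leaves an integer matrix $M'$ of rank $d$. We have $\det(M'^\top M')\ge1$, and therefore $\sigma_d(M')^2\ge\|M\|_F^{-2(d-1)}>\eta$. Hence $\|M-L-S\|_F^2>\eta$ for every $L$ of rank at most $r$.

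Running the supposed algorithm and checking its output would thus distinguish the two cases.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHY} P.~K. Agarwal, S.~Har-Peled, and H.~Yu, \emph{Robust shape fitting via peeling and grating coresets}, Discrete Comput. Geom., 39 (2008).

\bibitem{ABH} P.~Anderson, A.~Bakshi, and S.~B. Hopkins, \emph{Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding}, arXiv:2604.22699, 2026.

\bibitem{BBBKLW} F.~Ban, V.~Bhattiprolu, K.~Bringmann, P.~Kolev, E.~Lee, and D.~P. Woodruff, \emph{A PTAS for $\ell_p$-low rank approximation}, in SODA, 2019.

\bibitem{BK} A.~Bhaskara and S.~Kumar, \emph{Low rank approximation in the presence of outliers}, in APPROX/RANDOM, 2018.

\bibitem{BMV} A.~Bhaskara, S.~Mahabadi, and A.~Vakilian, \emph{Tight bounds for volumetric spanners and applications}, in NeurIPS, 2023.

\bibitem{BGLR} V.~Bhattiprolu, V.~Guruswami, E.~Lee, and X.~Ren, \emph{Inapproximability of finding sparse vectors in codes, subspaces, and lattices}, arXiv:2410.02636.

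\bibitem{BKW} K.~Bringmann, P.~Kolev, and D.~P. Woodruff, \emph{Approximation algorithms for $\ell_0$-low rank approximation}, in NIPS, 2017.

\bibitem{CLMW} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright, \emph{Robust principal component analysis?}, J. ACM, 58 (2011).

\bibitem{CSPW} V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo, and A.~S. Willsky, \emph{Rank-sparsity incoherence for matrix decomposition}, SIAM J. Optim., 21 (2011).

\bibitem{CGKLPW} F.~Chierichetti, S.~Gollapudi, R.~Kumar, S.~Lattanzi, R.~Panigrahy, and D.~P. Woodruff, \emph{Algorithms for $\ell_p$ low-rank approximation}, in ICML, 2017.

\bibitem{CFGLMNW} V.~Cohen-Addad, C.~Fan, S.~Ghoshal, E.~Lee, A.~de~Mesmay, A.~Newman, and T.~C. Wang, \emph{A PTAS for $\ell_0$-low rank approximation: Solving dense CSPs over reals}, in SODA, 2024.

\bibitem{DFPS} Y.~Dahiya, F.~V. Fomin, F.~Panolan, and K.~Simonov, \emph{Fixed-parameter and approximation algorithms for PCA with outliers}, in ICML, 2021.

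\bibitem{FGPS} F.~V. Fomin, P.~A. Golovach, F.~Panolan, and K.~Simonov, \emph{Refined complexity of PCA with outliers}, in ICML, 2019; arXiv:1905.04124.

\bibitem{FLMSZ} F.~V. Fomin, D.~Lokshtanov, S.~M. Meesum, S.~Saurabh, and M.~Zehavi, \emph{Matrix rigidity from the viewpoint of parameterized complexity}, SIAM J. Discrete Math., 32 (2018).

\bibitem{GP} M.~Ghashami and J.~M. Phillips, \emph{Relative errors for deterministic low-rank matrix approximations}, in SODA, 2014.

\bibitem{GV} N.~Gillis and S.~A. Vavasis, \emph{On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation}, Math. Oper. Res., 43 (2018).

\bibitem{HK} E.~Hazan and Z.~Karnin, \emph{Volumetric spanners: An efficient exploration basis for learning}, J. Mach. Learn. Res., 17 (2016).

\bibitem{KLPS} A.~Kumar, S.~V. Lokam, V.~M. Patankar, and J.~Sarma, \emph{Using elimination theory to construct rigid matrices}, Comput. Complexity, 23 (2014).

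\bibitem{Liberty} E.~Liberty, \emph{Simple and deterministic matrix sketching}, in KDD, 2013.

\bibitem{SSS} M.~A. Shokrollahi, D.~A. Spielman, and V.~Stemann, \emph{A remark on matrix rigidity}, Inform. Process. Lett., 64 (1997).

\bibitem{SWZ} Z.~Song, D.~P. Woodruff, and P.~Zhong, \emph{Towards a zero-one law for column subset selection}, in NeurIPS, 2019; arXiv:1811.01442.

\bibitem{TTV} J.~Tanner, A.~Thompson, and S.~Vary, \emph{Matrix rigidity and the ill-posedness of robust PCA and matrix completion}, SIAM J. Math. Data Sci., 1 (2019).

\bibitem{Valiant} L.~G. Valiant, \emph{Graph-theoretic arguments in low-level complexity}, in MFCS, 1977.

\bibitem{WY} D.~P. Woodruff and T.~Yasuda, \emph{New subset selection algorithms for low rank approximation: Offline and online}, in STOC, 2023.

\bibitem{WGRPM} J.~Wright, A.~Ganesh, S.~R. Rao, Y.~Peng, and Y.~Ma, \emph{Robust principal component analysis: Exact recovery of corrupted low-rank matrices via convex optimization}, in NIPS, 2009.

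\bibitem{ZLWCM} Z.~Zhou, X.~Li, J.~Wright, E.~J. Cand\`es, and Y.~Ma, \emph{Stable principal component pursuit}, in ISIT, 2010.

\end{thebibliography}

\end{document}
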